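# EXPLORATION NOISE SETS A CRITICAL SHARPNESS SCALE FOR PATHWISE GRADIENTS THROUGH A SIGMOID-GATED CONTACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sigmoid gate on the contact impulse makes a rigid-contact simulator differentiable, and one isolated gate of sharpness $\kappa$ is known to cost a second moment $O(\kappa)$. In policy learning, however, the gate acts at every step and the actions are noisy. We determine the cost in that setting for a ball on an inelastic floor, with gravity $\gamma$, white force noise of intensity $s$, and a step $h$ small against $s^2/\gamma^2$. The gradient is that of the height at time $T$ with respect to a bounded random release height whose density is positive near the floor. There is a critical scale $\kappa_*=\gamma^3/s^4$. Below a constant multiple of $\kappa_*$, the second moment decays exponentially in $T$. Above another constant multiple, it is

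$$\exp\Big(\Theta\Big(\tfrac Th\log\big(1+h(s\kappa)^{2/3}\big)\Big)\Big)$$

up to a polynomial prefactor. For fine steps this is $\exp(\Theta(T(s\kappa)^{2/3}))$, although the mean stays bounded at fixed $T$. A batch of $N$ rollouts then supports a sharpness of order $(\log N)^{3/2}$ only. The growth is not specific to the sigmoid. For every restitution coefficient, any continuous Markov simulator that approximates the noisy rigid ball well enough on a time scale $\ell$ has expected total variation exponential in $T/\ell$.

## 1 INTRODUCTION

First-order policy gradients are attractive when their variance is small, and contact makes this hard to guarantee (Suh et al., 2022). Schwarke et al. (2025) multiply the contact impulse of a Moreau stepper by a sigmoid of the gap and learn locomotion with the resulting gradients. Anonymous (2027) explains what this gate computes near one switching surface. Its derivative converges in expectation to the boundary term that hard differentiation omits, its second moment is $O(\kappa)$, and the best sharpness for $N$ rollouts grows like $N^{1/3}$ or $N^{1/5}$. That paper leaves multi-step solvers open.

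There are reasons to expect trouble over many steps. Variance bounds for sigmoid-smoothed programs deteriorate with nesting depth (Wagner et al., 2024). Chaotic dynamics produce exploding gradients (Parmas et al., 2018; Metz et al., 2021), and sharp contact gates need extra stabilization in practice (Aditya et al., 2026). There are also reasons for hope. An inelastic floor dissipates energy, and sensitivities of smoothed discontinuous equations can converge when the step resolves the smoothing (Stewart & Anitescu, 2010). None of these results says how sharp a gate can be in a noisy rollout.

We answer this for the ball of Anonymous (2027), run for many steps with fresh action noise at each one. The noise makes the ball hop, to heights of order $s^4/\gamma^3$. A gate much wider than these hops averages over them, and the gradient is stable. A gate much narrower resolves them, and the moments of the gradient are exponentially large.

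The mechanism is the event-time dependence recorded by a saltation matrix (Kong et al., 2024), made singular by the noise. If two rollouts land a time $d$ apart, the noise between the landings separates their velocities by about $\sqrt d$. An inelastic floor usually erases this difference, but it survives with probability at least of order $d^{1/4}$. Since $d^{1/4}\sqrt d\gg d$, contact expands differences in mean. A simulator that resolves time scale $\ell$ has $T/\ell$ opportunities to do so.

**Contributions.** *A general obstruction.* Consistency with rigid contact and continuity in the state force exponential total variation for the noisy ball (Theorem 1). *The growth law.* For the gated inelastic stepper above the critical scale, we find the exponent of the second moment up to absolute constants (Theorem 2), and deduce the batch-size law for fine steps (Corollary 1). *The stable regime.* Below the critical scale, the second moment decays with the horizon (Theorem 3).

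The rigid ball driven by white noise was studied by Bertoin (2008) and Jacob (2013). From that literature we use only a persistence estimate that goes back to McKean (1963). The link between pairs of trajectories and moments of the derivative is classical (Baxendale & Stroock, 1988). So are the counting of stretched arcs (Newhouse, 1988) and quadratic Lyapunov forms (Khasminskii, 2012).

## 2 BACKGROUND

### 2.1 SETUP

Let $B$ be a standard Brownian motion and $\Delta B_k=B_{(k+1)h}-B_{kh}$. Write $\sigma(t)=1/(1+e^{-t})$ and $u_\pm=\max(\pm u,0)$. In terms of the midpoint gap $x_k$ and the vertical velocity $v_k$, the gated inelastic Moreau step is

$$
\begin{aligned}
u_k&=v_k-\gamma h+s\,\Delta B_k, & a_k&=\sigma(-\kappa x_k), & I_k&=a_k(u_k)_-,\\
v_{k+1}&=u_k+I_k, & x_{k+1}&=x_k+hv_{k+1}.
\end{aligned}\tag{1}
$$

The ball starts from rest at $x_0=\theta+\xi$, where $\xi$ is bounded and independent of $B$. The horizon is $T=nh$, the return is $x_n$, and the pathwise gradient is $G=\partial x_n/\partial\theta$.

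Almost surely no $u_k$ vanishes. The derivatives $(y_k,w_k)=\partial_\theta(x_k,v_k)$ then satisfy

$$w_{k+1}=\varrho_kw_k-\mu_ky_k,\qquad y_{k+1}=y_k+hw_{k+1},\tag{2}$$

with $\varrho_k=1-a_k\mathbf 1\{u_k<0\}$, $\mu_k=\kappa(1-a_k)I_k$ and $(y_0,w_0)=(1,0)$. Thus $G=y_n$.

The results involve four quantities:

$$t_*=\frac{s^2}{\gamma^2},\qquad \kappa_*=\frac{\gamma^3}{s^4},\qquad \varepsilon=\max\{h,(s\kappa)^{-2/3}\},\qquad \Phi=\frac Th\log\big(1+h(s\kappa)^{2/3}\big).$$

Noise dominates gravity on times shorter than $t_*$. The *resolution* $\varepsilon$ is the larger of the step and the time the noise needs to move the ball across the gate. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### 2.2 RIGID MOTIONS

In time units $\ell$ and length units $s\ell^{3/2}$, the noise is standard and gravity becomes $\sqrt{\ell/t_*}$. Short time scales are therefore described by the following gravity-free model.

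A *rigid motion* with restitution $e\in[0,1]$, started at $z=(x,v)$ with $x>0$, is a path $Z=(X,V)$ on $[0,3)$ satisfying

$$X_t=x+\int_0^tV_r\,dr\ge0,\qquad V_t=v+B_t+A_t,\qquad X_t=0\ \Rightarrow\ V_t=-eV_{t-}.$$

Here $A$ is right-continuous and nondecreasing, starts at $0$, and is constant on intervals where $X>0$. The definition is pathwise, and we do not need uniqueness. We write $|z|=|x|+|v|$ and $z^\circ=(2,0)$.

## 3 CONSISTENCY FORCES EXPONENTIAL GRADIENTS

### 3.1 CONSISTENT SIMULATORS

A *simulator* is a time-homogeneous Markov scheme on $\mathbb R^2$, run in continuous time or on a uniform grid containing the integers. Its new state is a measurable function of the old state and the intervening increments of $B$, and is continuous in the old state.

**Assumption 1** (Consistency). A sequence of simulators with trajectories $Z^j$ has the following property for some $e\in[0,1]$. Whenever the initial states converge to a point $z$ of positive height, almost surely every subsequence of $(Z^j)$ has a further subsequence that converges to a rigid motion from $z$ driven by $B$. The convergence is uniform over the simulator's times in $\{t\le2:X_t\ge1\}$.

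**Proposition 1** (Gates and springs are consistent).

*(a) In (1) take $s=1$ and steps $h_j\to0$ with $1/h_j\in\mathbb N$. Replace $-\gamma$ by continuous feedback forces $f_j(x,v)$ with $\sup|f_j|\to0$, and replace the activation by continuous functions $h_j\lambda_j(x)\in(0,1]$. Suppose that $\inf_{x\le0}\lambda_j\to\infty$, and that $\sup_{x\ge b}\lambda_j\to0$ for every $b>0$. Then Assumption 1 holds with $e=0$.*

*(b) The penalty models $dx=v\,dt$, $dv=k_jx_-\,dt+dB$ with $k_j\to\infty$ satisfy Assumption 1 with $e=1$.*

### 3.2 THE LOWER BOUND

**Lemma 1** (One landing separates nearby rollouts). *For each $e\in[0,1]$ there are $c_0,d_0>0$ with the following property. Let $|z-z^\circ|\le1$ and $0<d=|z-z'|\le d_0$. There is an event determined by $B$, of probability at least $c_0d^{1/4}$, on which all rigid motions $Z,Z'$ from $z,z'$ satisfy*

$$|Z_t-z^\circ|\le\tfrac14,\qquad |Z'_t-z^\circ|\le\tfrac14,\qquad |X_t-X_t'|\ge c_0\sqrt d\qquad(1\le t\le2).$$

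**Theorem 1** (Exponential total variation). *For each $e$ there is $\delta>0$ such that, under Assumption 1, for all large $j$ and all simulator times $T\ge1$,*

$$\mathbb E\Big[\operatorname{TV}_{x\in[2,3]}X^j_T(x,0)\Big]\ \ge\ \delta\,2^{\lfloor T\rfloor}.$$

*Here $X^j_T(x,0)$ is the height after release from rest at $x$, and $\operatorname{TV}$ is total variation in $x$.*

For a locally Lipschitz simulator, the left side is $\int_2^3\mathbb E|G|\,dx$. In physical units the exponent is $T/\ell$, where $\ell$ is a time scale on which the simulator is accurate. For example, a spring of stiffness $k$ without gravity gives growth $e^{cT\sqrt k}$.

**Proof idea.** Consider a parameter interval whose image has size $\delta$, and cut it into $m\asymp1/\delta$ pieces of size at least $\delta/m$. By Lemma 1, each piece grows back to size $\delta$ with probability at least of order $m^{-1/2}$. The expected number of such intervals therefore doubles in each unit of time, once $m$ is a large constant. The argument uses only fixed distances, so it passes to consistent simulators without any information about their derivatives (Appendix B).

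## 4 FINITE-$\kappa$ THEORY

We return to the stepper (1).

**Theorem 2** (Growth law above the critical scale). *There are absolute constants $c,C>0$ such that the following holds. Suppose that $h\le ct_*$, $\kappa\ge C\kappa_*$ and $T\ge C\varepsilon$. Suppose also that $x_0$ has density at least $p_0$ on $[0,\,Cs\varepsilon^{3/2}(1+\log(\varepsilon/h))]$. Then*

$$c\,p_0s\varepsilon^{3/2}e^{c\Phi}\ \le\ \mathbb E[G^2]\ \le\ e^{C\Phi},\qquad\quad \mathbb E|G|\ \ge\ c\,p_0s\varepsilon^{3/2}e^{cT/\varepsilon}.\tag{3}$$

When $s\kappa h^{3/2}$ is large, (3) describes nested gates: the second moment grows like $(s\kappa h^{3/2})^{\Theta(n)}$. When $s\kappa h^{3/2}\le1$, we have $\Phi\asymp T(s\kappa)^{2/3}$. Refining the step therefore does not remove the growth.

**Theorem 3** (Stability below the critical scale). *There is an absolute constant $c>0$ such that, if $h\le ct_*$ and $\kappa\le c\kappa_*$, then for all $T=nh$,*

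$$\mathbb E[G^2]\le C_0\exp\big(-c\,\kappa s^2T/\gamma\big).$$

*The constant $C_0$ depends on $h,\kappa,s,\gamma$ and the range of $x_0$, but not on $T$.*

For batches, let $N_0$ be the least integer such that, for every $N\ge N_0$, the average of $N$ independent copies of $G$ is within $1$ of $\mathbb E[G]$ with probability at least $0.9$.

**Corollary 1** (Batch-size law). *Fix $T,s,\gamma$, and let $x_0$ have a fixed compactly supported $C^1$ density that is positive at $0$. Let $h\to0$ and $\kappa\to\infty$ with $\kappa^{-1}\log(1/h)\to0$. Then $\mathbb E[G]$ stays bounded, and $\log\operatorname{Var}(G)\asymp\Phi$. If also $s\kappa h^{3/2}\le1$, then*

$$\log N_0\asymp T(s\kappa)^{2/3}.$$

In this last range, keeping the variance of a batch mean bounded requires $\kappa\lesssim s^{-1}(\log N/T)^{3/2}$. For an isolated gate, the best sharpness was a power of $N$.

*Remark 1 (Feedback does not help).* The bound on $\mathbb E|G|$ in (3) holds, with the same proof, when $-\gamma$ is replaced by any locally Lipschitz feedback force $f(x,v)$ with $|f|\le\gamma$.

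## 5 LIMITATIONS

(L1) *One contact.* We treat one vertical coordinate and the derivative with respect to release height. Articulated bodies and friction coupling are not covered.

(L2) *A scale, not a point.* A constant-factor window separates Theorems 2 and 3. We do not compute the constants or prove that a single critical value exists. Steps comparable to $t_*$ or larger are not covered.

(L3) *Moments, not typical rollouts.* The lower bounds are built from rare rollouts that keep hopping. They say nothing about clipped estimators. Corollary 1 does not exclude that some batch size below $N_0$ happens to work.

(L4) *Fresh noise.* The noise is resampled at every step. Actions held over many steps need a separate analysis.

(L5) *Stability, not accuracy.* Theorem 3 does not bound the bias of a wide gate.

## 6 CONCLUSION

For the noisy inelastic ball at small steps, the gate has two regimes. If it is much wider than the hops caused by exploration, the gradient is stable over arbitrarily long horizons. If it is much narrower, the second moment is exponential in $\Phi$, and the bounded mean results from cancellation. Other continuous smoothings also incur exponential growth once they reproduce the hops accurately.

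## REPRODUCIBILITY STATEMENT

The paper is theoretical and uses no numerical computation. Appendices A–E contain the proofs.

## A TECHNICAL PRELIMINARIES

**Free paths.** A *free path* is $x+vt+\int_0^tB_r\,dr$. It is increasing in $x$ and $v$. We use two known facts.

- *Persistence* (McKean, 1963; Jacob, 2013, eq. (2.7)). The free path from $(0,1)$ stays positive on $(0,t]$ with probability asymptotic to a positive constant times $t^{-1/4}$. By scaling, the path from $(0,\sqrt g)$ survives a fixed time with probability $\asymp g^{1/4}$ as $g\to0$.
- *Support.* On a bounded interval, Brownian motion stays in any uniform neighborhood of a continuous path from $0$ with positive probability.

**Notation for the stepper.** Put $\lambda(x)=\sigma(-\kappa x)/h$, $S_k=\sum_{i<k}(u_i-v_i)$ and $A_k=\sum_{i<k}I_i$. Then $v_k=v_0+S_k+A_k$.

**Lemma 2** (Impulse bounds). *For (1), and for the schemes of Proposition 1(a), whenever $k\le m$,*

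$$v_k+S_m-S_k\ \le\ v_m\ \le\ (v_k)_++\max_{k\le i\le m}(S_m-S_i),\tag{4}$$

$$A_m\le(v_0)_-+\max_{i\le m}(-S_i),\qquad h(v_{k+1})_-\le I_k/\lambda(x_k).\tag{5}$$

*Proof.* Impulses are nonnegative, which gives the first inequality. If $I_i>0$ then $v_{i+1}\le0$. Applying this at the last step with an impulse gives the next two. Finally, $(v_{k+1})_-\le(u_k)_-=I_k/(h\lambda(x_k))$. □

**Lemma 3** (Tangent bound). *For every $\omega>0$, every solution of (2) satisfies*

$$|y_m|+\frac{|w_m|}\omega\le\Big(|y_0|+\frac{|w_0|}\omega\Big)(1+h\omega)^m\prod_{k<m}\Big(1+\frac{\kappa I_k}\omega\Big).$$

*Proof.* We have $0\le\varrho_k\le1$ and $0\le\mu_k\le\kappa I_k$. The update of $w$ multiplies this norm by at most $1+\kappa I_k/\omega$. The update of $y$ multiplies it by at most $1+h\omega$. □

## B PROOF OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Constants may depend on $e$, and $d_0$ is taken small.

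**Step 1: different landing times.** The free paths from $z$ and $z'$ differ by $P(t)=D+Ut$, where $|D|+|U|=d$. Solving for $D$ and $U$ shows that $d\le19\max(|P(\frac18)|,|P(\frac14)|)$. So there is $t_1\in\{\frac18,\frac14\}$ with $|P(t)|\ge d/40$ whenever $|t-t_1|\le\frac1{50}$.

Let $\tau$ be the first time either free path vanishes. Require that $|\tau-t_1|\le\frac1{50}$ and that both free velocities at $\tau$ lie in $[-2,-1]$. This event has probability at least $c$. To see this, take a smooth path from $z$ that first crosses zero at $t_1$, with slope $-\frac32$, and apply the support property to its velocity. One tube works for a neighborhood of $z$, so compactness gives uniformity.

At time $\tau$, one ball (the *first*) is on the floor. The other (the *second*) is at a height $g\in[d/40,d]$.

**Step 2: different velocities.** Let $\tau'$ be the first zero of the second free path. Given the past, $b(t)=(B_{\tau+gt}-B_\tau)/\sqrt g$ is a Brownian motion. With probability at least $c$ it stays within $1$ of $30t$ on $[0,2]$. In that case the second ball falls at a speed between $\frac12$ and $3$, so $g/3\le\tau'-\tau\le2g$. Hence the event

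$$\tau'-\tau\le2g,\qquad B_{\tau'}-B_\tau\ge9\sqrt g,\qquad\sup_{[\tau,\tau']}|B-B_\tau|\le61\sqrt g$$

has conditional probability at least $c$, and it is determined at time $\tau'$. We require it.

If $e>0$, put $\tau''=\tau'$. The first ball rises throughout $[\tau,\tau']$. At $\tau'$ its velocity exceeds that of the second by $(1+e)(B_{\tau'}-B_\tau)+O(d)$. The second ball's velocity lies in $[e/2,3]$.

If $e=0$, put $\tau''=\tau'+g$. Require further that on $[\tau',\tau'']$ the path $B$ has increment at least $\sqrt g$ and oscillation at most $2\sqrt g$. This has conditional probability at least $c$. After a landing, the velocity is at least the increment of $B$ since that landing, and at most its oscillation. So on $[\tau',\tau'']$ the first ball has velocity at least $7\sqrt g$, and the second has velocity at most $2\sqrt g$. At $\tau''$ both velocities are at least $\sqrt g$, and both states are $O(\sqrt g)$.

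In either case, at $\tau''$ the first ball is at least as high as the second and faster by at least $5\sqrt g$. The two states differ by $O(\sqrt g)$.

**Step 3: escape.** Let $\widehat Y$ be the free path started at time $\tau''$ from the second ball's state if $e>0$, and from $(0,\sqrt g)$ if $e=0$. It is determined by $B$. Require that $\widehat Y>0$ on $(\tau'',2]$, and that its state is within $\frac18$ of $z^\circ$ on $[1,2]$.

The free continuations of both balls lie above $\widehat Y$, so neither ball lands again by time $2$. Their states stay within $O(\sqrt g)$ of that of $\widehat Y$. Since $\tau''\le\frac38$, their heights differ by at least $2\sqrt g$ on $[1,2]$. This is the conclusion of the lemma.

It remains to bound the conditional probability of this last requirement. For $e>0$ it is at least $c$, by the support property and compactness.

For $e=0$, the path $\widehat Y$ survives a time $\frac14$ with probability at least $c_1g^{1/4}$, and a time $\frac18$ with probability at most $C_1g^{1/4}$. Let $q(b)$ be the probability that the free path from $(b,b)$ survives a time $\frac18$. Then $q(b)\to0$ as $b\to0$, because the free path from the origin takes negative values immediately. Fix $b\in(0,1)$ with $C_1q(b)\le c_1/2$.

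If the velocity of $\widehat Y$ stays below $b$ for a time $\frac18$, its state is then below $(b,b)$ in both coordinates. By monotonicity, such paths account for at most $c_1g^{1/4}/2$ of the probability of surviving a time $\frac14$. So with probability at least $c_1g^{1/4}/2$, the velocity reaches $b$ within time $\frac18$ and before landing. The state is then in $[0,b]\times\{b\}$, at a time at most $\frac12$. From there the support property and compactness give the requirement with probability at least $c$.

Multiplying the conditional probabilities proves the lemma. □

*Proof of Theorem 1.* Put $\delta=c_0^2/(4m)$. Fix the integer $m$ so large that $2\delta\le\min(d_0,\frac12)$ and $c_0(\delta/m)^{1/4}\ge3/m$. Note that $c_0\sqrt{\delta/m}=2\delta$.

**Step 1: transfer to the simulator.** We claim the following for all large $j$. If $|z-z^\circ|\le1$ and $\delta/m\le|z-z'|\le2\delta$, then with probability at least $2/m$,

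$$|Z^j_t(z)-z^\circ|\le\tfrac12\quad\text{and}\quad|X^j_t(z)-X^j_t(z')|\ge\delta\quad\text{at all simulator times }t\in[1,2].\tag{6}$$

Otherwise there are counterexamples along a subsequence, and we may assume they converge to a pair $(z,z')$ in the same compact set. On the event of Lemma 1 for that pair, Assumption 1 implies that almost surely (6) holds for all large $j$ in the subsequence. That event has probability at least $3/m$, so Fatou's lemma gives a contradiction.

**Step 2: counting.** Fix such a $j$, and write $Z_t(x)=(X_t(x),V_t(x))$ for the state after release from rest at $x$. Call $[\alpha,\beta]$ *live at time $t$* if $|Z_t(\alpha)-z^\circ|\le\frac12$ and $|X_t(\beta)-X_t(\alpha)|\ge\delta$. The interval $[2,3]$ is live at time $0$.

Given a live interval, let $\alpha_i$ be its first point with $|Z_t(\alpha_i)-Z_t(\alpha)|=i\delta/m$, for $0\le i\le m$. These points exist by continuity and are determined by the noise up to time $t$. Each pair of consecutive states satisfies the hypotheses of Step 1.

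Future noise is independent of the past. So at any given simulator time in $[t+1,t+2]$, the conditional expected number of live intervals among the $[\alpha_{i-1},\alpha_i]$ is at least $2$.

Split $[0,T]$ into $\lfloor T\rfloor$ blocks with lengths in $[1,2]$ and iterate. At time $T$ we obtain live intervals with disjoint interiors, whose expected number is at least $2^{\lfloor T\rfloor}$. Each contributes at least $\delta$ to the total variation. □

## C PROOF OF PROPOSITION 1

Fix a continuous path $B$ and work on $[0,3]$.

(a) The sums $S^j$ converge uniformly to $B$. By Lemma 2, the total impulses $A^j$ and the velocities are uniformly bounded. By Helly's theorem, along a subsequence $A^j$ converges to a right-continuous nondecreasing function $A$ at its continuity points. The velocities converge there to $V=v+B+A$, and the heights converge uniformly to $X=x+\int V$.

On a compact interval where $X>0$, the rates $\lambda_j(x_k)$ tend to $0$ uniformly. Hence $A$ is constant there and the velocities converge uniformly. In particular $A_0=0$.

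By (5), the depth reached below $0$ is at most $h_j\max|v_k|+A^j/\inf_{x\le0}\lambda_j$, which tends to $0$. So $X\ge0$.

If $X_t=0$, then $X\ge0$ forces $V_{t-}\le0\le V_t$. The upper bound in (4), applied between continuity points on either side of $t$, gives $V_t\le(V_{t-})_+=0$. Thus $V_t=0$.

(b) Let $A^j=\int k_jx_-\,dt$. Direct differentiation gives

$$d\big(\tfrac12(v-B)^2+\tfrac12k_jx_-^2\big)=-B\,dA^j.\tag{7}$$

Since $v-B=v_0+A^j$, this bounds $A^j$ and $k_jx_-^2$ uniformly. Extract a limit as in (a). It has $X\ge0$, with $A$ constant where $X>0$.

Also $\int k_jx_-^2\,dt\le A^j\sup x_-\to0$. So along a further subsequence the spring energy tends to $0$ at almost every time. Identity (7) remains true with $B-B_t$ in place of $B$. Apply it between such times on either side of $t$, and let them approach $t$. This gives $|V_t|=|V_{t-}|$, so $V_t=-V_{t-}$ when $X_t=0$. □

## D PROOF OF THEOREM 2 AND COROLLARY 1

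*Proof of Theorem 2.* Rescale lengths so that $s=1$. The hypotheses make $\gamma^2\varepsilon$ smaller than any prescribed absolute constant. Put $K=\kappa h^{3/2}$. For each fixed $K_0\ge2$, we have $\Phi\asymp T/\varepsilon$ when $K\le K_0$, and $\Phi\asymp n\log K$ when $K\ge K_0$.

**Step 1: upper bound.** By (5), $A_n\le\gamma T+M$, where $M=\max_{[0,T]}(-B)$ has the law of $|B_T|$.

If $K\le1$, use Lemma 3 with $\omega=\kappa^{2/3}$. Since $\gamma\le\kappa^{1/3}$,

$$\mathbb E[G^2]\le e^{2\omega T}\,\mathbb E\,e^{2\kappa^{1/3}A_n}\le2e^{6\kappa^{2/3}T}.$$

If $K\ge1$, take $\omega=1/h$. The arithmetic–geometric mean inequality gives $|G|\le2^n(1+\kappa hA_n/n)^n$. Moreover $\|A_n\|_{L^{2n}}\le\gamma T+\sqrt{2nT}\le3n\sqrt h$. Hence $\mathbb E[G^2]\le(2+6K)^{2n}$.

Both bounds are at most $e^{C\Phi}$.

**Step 2: first moment.** For an integer $j\ge1$, put $\ell=h\lceil j\varepsilon/h\rceil\in[j\varepsilon,2j\varepsilon]$. Use time units $\ell$ and length units $\ell^{3/2}$, and measure heights from $\bar x=\kappa^{-1}\log(\varepsilon/h)$. The step becomes $h/\ell\le1/j$, and gravity becomes $\gamma\sqrt\ell$. The activation divided by the step becomes

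$$\lambda(x)=\frac{\ell/h}{1+(\varepsilon/h)\exp(\kappa\ell^{3/2}x)},\qquad\text{where }\kappa\ell^{3/2}\ge j^{3/2}.$$

Thus $\lambda\ge j/2$ on $x\le0$, and $\lambda\le2j\exp(-j^{3/2}b)$ on $x\ge b>0$.

By Proposition 1(a), any sequence of parameter choices, one for each $j$ and satisfying $\gamma\sqrt\ell\le1/j$, is consistent. So there is an absolute $j$ for which the conclusion of Theorem 1 holds for every such choice. Otherwise a sequence of counterexamples would contradict that theorem. The condition $\gamma\sqrt\ell\le1/j$ holds once $\gamma^2\varepsilon\le1/(2j^3)$.

The map $x_0\mapsto x_n$ is locally Lipschitz. On $J=\bar x+\ell^{3/2}[2,3]$ we therefore obtain

$$\int_J\mathbb E\big[\,|G|\ \big|\ x_0=x\big]\,dx\ \ge\ \delta\,\ell^{3/2}\,2^{\lfloor T/\ell\rfloor}.$$

Since $1/\kappa\le\varepsilon^{3/2}$, the density of $x_0$ is at least $p_0$ on $J$. This proves the bound on $\mathbb E|G|$. Cauchy–Schwarz on $J$ gives $\mathbb E[G^2]\ge p_0\delta^2\ell^{3/2}4^{\lfloor T/\ell\rfloor}$, which is the required lower bound when $K\le K_0$.

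**Step 3: nested gates.** Let $K\ge K_0\ge18$, and choose units with $h=1$, so that the sharpness is $K$. The event $x_0\in[0,1/K]$ has probability at least $p_0\varepsilon^{3/2}/K$.

Suppose that at an even step $k$ we have $x_k\in[0,1/K]$, $|v_k|\le2$ and $|w_k|\le|y_k|$. Require that $u_k\in[-2,-1]$, which has probability at least $c$. Then $a_k\in[\frac14,\frac12]$, $x_{k+1}\in[-\frac32,-\frac14]$ and $\mu_k\ge K/6$. By (2),

$$|w_{k+1}|\ge(K/9)|y_k|\ge2|y_k|,\qquad|y_{k+1}|\ge|y_k|.$$

Next require that $x_{k+1}+u_{k+1}\in[0,1/K]$, which has probability at least $c/K$. Then $u_{k+1}\in[\frac14,2]$ and there is no impulse. So $w_{k+2}=w_{k+1}$ and $y_{k+2}=y_k+2w_{k+1}$. The three starting conditions hold again, and $|y_{k+2}|\ge(K/9)|y_k|$.

Each pair of steps thus contributes a factor $(K/9)^2c/K$. For $K_0$ large and $n\ge10$,

$$\mathbb E[G^2]\ge c\,p_0\varepsilon^{3/2}K^{-1}(cK)^{\lfloor n/2\rfloor}\ge c\,p_0\varepsilon^{3/2}K^{n/8}.\qquad\square$$

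*Proof of Corollary 1.* Let $p$ be the density of $x_0$. Integration by parts gives $\mathbb E[G]=-\int\mathbb E[x_n\mid x_0=x]\,p'(x)\,dx$, which is bounded by (4). The hypotheses of Theorem 2 eventually hold. Its prefactor is negligible because $\Phi\ge cT/\varepsilon$. Hence $\log\operatorname{Var}(G)\asymp\Phi$.

Now let $s\kappa h^{3/2}\le1$, so that $\Phi\asymp T/\varepsilon$. Chebyshev's inequality gives $\log N_0\le C\Phi$.

For the converse, let $D,D_1,D_2,\dots$ be independent, each the difference of two independent copies of $G$. For $N\ge N_0$, Lévy's inequality for symmetric variables gives

$$\mathbb P\Big(\max_{i\le N}|D_i|>2N\Big)\le2\,\mathbb P\Big(\Big|\sum_{i\le N}D_i\Big|>2N\Big)\le0.4.$$

So $\mathbb P(|D|>2N)\le1/N$, and $\mathbb P(|D|>t)\le4/t$ for $t\ge2N_0$. Integrate this up to $t=1+\mathbb E[D^2]$, and use Chebyshev's inequality beyond that point. We obtain

$$\mathbb E|G|-|\mathbb E[G]|\le\mathbb E|D|\le2N_0+C\Phi.$$

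The first-moment bound in (3) now gives $\log N_0\ge c\Phi$. □

## E PROOF OF THEOREM 3

Choose units with $s=\gamma=1$, so that $h$ and $\kappa$ are small. We must prove $\mathbb E[G^2]\le C_0e^{-c\kappa T}$.

Fix $\lambda_0=10^{-4}$ and $\bar v=4/\lambda_0$, and shift heights so that $\lambda(0)=\lambda_0$. The function $\lambda$ is decreasing and satisfies $|\lambda'|\le\kappa\lambda$. For $x\ge0$ we have $\lambda(x)\le\lambda_0e^{-\kappa x/2}$. Put

$$\mathcal G=\{x\le0,\ -\bar v\le v\le0\},\qquad\|z\|=x_++|v|,\qquad\psi(t)=(1+t)^{24}e^{25\sqrt\kappa\,t}.$$

We first control returns to $\mathcal G$, and then show that a weighted quadratic form contracts between returns.

**Lemma 4** (Return times). *For small $h$ and $\kappa$, the entrance time $t_{\mathcal G}$ from any state $z$ satisfies $\mathbb E_z\psi(t_{\mathcal G})\le Ce^{C\|z\|}$.*

*Proof.* A *round* has two phases. The first lasts until both $x\le0$ and $v\le0$. The second then lasts until $v\ge-\bar v$. Let $R$ be the duration of the round.

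**Step 1: a drift inequality.** Define

$$q=x_++v_+^2,\qquad\varphi(q)=2\int_0^q\lambda,\qquad U=v+\varphi(q),\qquad b=\lambda(q)v_+.$$

The function $\varphi$ is concave, and $b\le\lambda_0\min(v_+,\kappa^{-1/2})$.

Consider a step of the first phase other than its last, and put $\zeta=\Delta B-h$, so that $u=v+\zeta$. If $u\le0$, both the old and the new height are positive, and so $a\le\frac12$. In all cases,

$$\Delta q\le h(v_++|\zeta|)-\tfrac12hu_-+2v_+\zeta+\zeta^2.$$

Moreover $I-h\lambda(q)u_-=h(\lambda(x)-\lambda(q))u_-\le h\lambda_0|\zeta|$. Indeed, when $u<0$, either $v\le0$ and $q=x$, or $v>0$ and $u_-\le|\zeta|$. By concavity,

$$\Delta U\le\zeta+I+2\lambda(q)\Delta q\le\zeta+b(4\Delta B-2h)+9\lambda_0(\Delta B^2+h^2).\tag{8}$$

Let $H_k=\sum_{i<k}b_i(4\Delta B_i-2h)$. For any $\bar b>0$, the process $\exp(H_k/(4\bar b))$ is a supermartingale as long as $b_i\le\bar b$.

**Step 2: the tail of a round.** Let $r\ge r_0:=100(1+\|z\|+\varphi(q_0))$. Suppose that

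$$\sup_{[0,2r]}|B|\le r/100,\qquad\sum_{(i+1)h\le r}\Delta B_i^2\le2r,\qquad\max_{kh\le r}H_k\le r/10.\tag{9}$$

If the first phase lasted beyond time $r$, summing (8) would give $v_k\le-r/4$ for $r/2\le kh\le r$. By (4), $v_k\le3r/100$ throughout. Height and velocity would then both be negative by time $r$, a contradiction.

Every step of the second phase other than its last has $I\ge h\lambda_0\bar v=4h$. If $R>2r$, the total impulse by time $2r$ would exceed $3r$, contrary to (5). So (9) implies $R\le2r$.

The first two conditions in (9) fail with probability at most $Ce^{-cr}$. The maximal inequality with $\bar b=\lambda_0/\sqrt\kappa$ therefore gives

$$\mathbb P(R>2r)\le Ce^{-cr}+e^{-250\sqrt\kappa\,r}.$$

If also $r\ge4v_0^2$, then (4) shows that $v_k\le\sqrt r$ up to time $r$, except with probability $Cre^{-c\sqrt r}$. Taking $\bar b=\sqrt r$ gives a second bound, $\mathbb P(R>2r)\le Ce^{-c\sqrt r}$.

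Since $\varphi(q)\le\min(2\lambda_0q,4\lambda_0/\kappa)$, we have $r_0\le C(1+\|z\|)^2$ and $\sqrt\kappa\,r_0\le C(1+\|z\|)$. The first tail bound controls $\mathbb Ee^{100\sqrt\kappa R}$, and the second controls $\mathbb E(1+R)^{96}$. By Cauchy–Schwarz,

$$\mathbb E_z\psi(R)^2\le C_1e^{C_1\|z\|}.\tag{10}$$

**Step 3: repeated rounds.** A round ends at a state $z'\notin\mathcal G$ only if its last increment satisfies $\Delta B>\bar v$. In that case $\|z'\|\le2\Delta B$. Summing over the steps of the round,

$$\mathbb E_z\big[e^{2C_1\|z'\|};z'\notin\mathcal G\big]\le\frac{\mathbb E_zR}h\,\mathbb E\big[e^{4C_1B_h};B_h>\bar v\big].$$

The last expectation is $o(h)$. By (10) and Cauchy–Schwarz, for small $h$,

$$\mathbb E_z\big[\psi(R)e^{C_1\|z'\|};z'\notin\mathcal G\big]\le\tfrac12e^{C_1\|z\|}.$$

Since $\psi$ is submultiplicative, summing over successive rounds proves the lemma. □

*Proof of Theorem 3.* A *cycle* starts at $z=(x,v)\in\mathcal G$, runs $\lceil1/h\rceil$ steps, and then continues until the state $z'=(x',v')$ lies in $\mathcal G$. Let $t$ be its duration and $A$ its total impulse. Restart $B$ at the beginning of the cycle, and put

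$$M=\sup_{r\ge0}(|B_r|-r),\qquad Y=1+t+M,\qquad\Gamma=e^{\sqrt\kappa(t+A)}.$$

By Lemma 2, $A\le\bar v+2t+M$. Velocities during the cycle are $O(Y)$, and displacements are $O(Y^2)$.

The variable $M$ has an exponential tail, and the size $\|\cdot\|$ of the state after the initial steps has a Gaussian tail. So Lemma 4 and Cauchy–Schwarz give, for any fixed $C'$ and small $\kappa$,

$$\mathbb E_z\big[Y^{12}\,\Gamma^2e^{C'\kappa Y}\big]\le C\qquad\text{uniformly on }\mathcal G.\tag{11}$$

**Step 1: expansion over a cycle.** Suppose the cycle has $m$ steps and maps the tangent $(y,w)$ to $(y',w')$. Variation of constants in (2) gives

$$y'=y+\tau w-\sum_{k<m}\mu_k\tau_ky_k,\qquad w'=\varrho w-\sum_{k<m}\mu_k\pi_ky_k,$$

where

$$\varrho=\prod_{i<m}\varrho_i,\qquad\pi_k=\prod_{k<i<m}\varrho_i,\qquad\tau=h\sum_{j=1}^m\prod_{i<j}\varrho_i,\qquad\tau_k=h\sum_{j=k+1}^m\prod_{k<i<j}\varrho_i.$$

Here $\varrho,\pi_k\in[0,1]$ and $\tau,\tau_k\in[0,t]$.

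Lemma 3 with $\omega=\max(\sqrt\kappa,1/t)$ yields

$$\max_k|y_k|\le CY\Gamma(|y|+|w|).\tag{12}$$

Since $\sum\mu_k\le\kappa A$, variation of constants at intermediate steps gives $|y_k-y|\le CY^3\Gamma(|w|+\kappa|y|)$. Therefore

$$y'=(1-\alpha)y+\tau w+E_1,\qquad w'=-\beta y+\varrho w+E_2.\tag{13}$$

The coefficients $\alpha=\sum\mu_k\tau_k$ and $\beta=\sum\mu_k\pi_k$ lie in $[0,C\kappa Y^2]$. The errors satisfy $|E_i|\le CY^5\Gamma(\kappa|w|+\kappa^2|y|)$.

**Step 2: damping and restoring force.** Consider the event $\sup_{[0,2]}|B|\le\frac1{100}$, which has positive probability. On it, velocities during the initial steps are bounded, so $\lambda(x_k)/\lambda(x)\in[\frac12,2]$ for small $\kappa$.

On this event the impulse up to time $\frac12$ is at least $\lambda_0/100$. Indeed, either it exceeds $\frac1{10}$, or $v_k\le-\frac1{10}$ at all times in $[\frac14,\frac12]$ and (5) applies. It follows that $\sum a_k\mathbf 1\{u_k<0\}\ge c$. Hence

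$$\mathbb E_z\varrho\le1-c\qquad\text{on }\mathcal G.\tag{14}$$

Let $\lambda_1\ge1$ be a constant, to be fixed in Step 4. Suppose that $\lambda(x)\le\lambda_1$ and $h\le1/(4\lambda_1)$. On the same event, the steps up to time $\frac12$ have $1-a_k\ge\frac12$ and $\tau_k\ge ce^{-8\lambda_1}$. So there is $c_2=c_2(\lambda_1)>0$ with

$$\mathbb E_z\alpha\ge c_2\kappa\qquad\text{when }\lambda(x)\le\lambda_1.\tag{15}$$

**Step 3: a quadratic form.** By (14), the equation $f(z)=\mathbb E_z[\tau+\varrho f(z')]$ has a solution on $\mathcal G$ with $0\le f\le C$. Define

$$Q=y^2+2f(z)yw+Lw^2,$$

and let $Q'$ be the same expression at $(z',y',w')$. Choose the constant $L$ large. Then $Q\asymp y^2+w^2$, and (14) gives $\mathbb E_z[\tau^2+2f(z')\tau\varrho+L\varrho^2]\le L-1$.

Insert (13) into $Q'$. The equation for $f$ matches the leading coefficient of $yw$. The term $-2f(z')\beta y^2$ is nonpositive and can be dropped. By (11),

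$$\mathbb E_zQ'\le Q-w^2-2(\mathbb E_z\alpha)\,y^2+C(\kappa^2y^2+\kappa|yw|+\kappa w^2).\tag{16}$$

**Step 4: deep states rise.** Bound (15) does not cover $\lambda(x)>\lambda_1$. We show that the ball drifts upward there.

Define $\hat x<0$ by $\lambda(\hat x)=\lambda_1/2$. If $\lambda(x)>\lambda_1$, then $\hat x-x\ge(\log2)/\kappa$. So the whole cycle stays below $\hat x$ unless $Y^2\ge c/\kappa$. By (11), that exception changes the expectations below by $O(\kappa)$.

While the cycle stays below $\hat x$, its total descent $D=\sum_{k\ge1}h(v_k)_-$ is at most $2A/\lambda_1$, by (5). Let $j=\lfloor1/(2h)\rfloor$. By (4), $(v_{k+j})_+\ge(S_{k+j}-S_k)_+-(v_k)_-$. Summing over $k$ gives

$$x'-x\ge h\sum_{k=1}^j(S_{k+j}-S_k)_+-2D.$$

The first term has expectation at least an absolute constant $c_3>0$, and $\mathbb E_zA\le C$. Fix $\lambda_1$ large. Then, for small $\kappa$,

$$\mathbb E_z\big[(\hat x-x')_+-(\hat x-x)_+\big]\le-c_3/2\qquad\text{when }\lambda(x)>\lambda_1.\tag{17}$$

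**Step 5: contraction.** For a small constant $\eta\in(0,1)$, put

$$\Delta=\eta\kappa\big[(\hat x-x')_+-(\hat x-x)_+\big]+\eta^2\kappa t.$$

We have $|\Delta|\le C\eta\kappa Y^2$. We also have $\Delta\le C\kappa Y$, because by (5) the net descent below height $0$ is at most $A/\lambda_0+h\max|v_k|$. Hence $e^\Delta=1+\Delta+O(\kappa^2Y^4e^{C\kappa Y})$.

By (13), $Q'=y^2+O\big(Y^{10}\Gamma^2(\kappa y^2+|yw|+w^2)\big)$. Combine these expansions with (11) and (16), and use $C\kappa|yw|\le w^2/4+C^2\kappa^2y^2$. For small $\kappa$,

$$\mathbb E_z[e^\Delta Q']\le Q-\tfrac12w^2-\big(2\,\mathbb E_z\alpha-\mathbb E_z\Delta-C\kappa^2\big)y^2.$$

Fix $\eta$ small. If $\lambda(x)\le\lambda_1$, then (15) gives $2\mathbb E_z\alpha-\mathbb E_z\Delta\ge c_2\kappa$. If $\lambda(x)>\lambda_1$, then $\alpha\ge0$ and (17) give $2\mathbb E_z\alpha-\mathbb E_z\Delta\ge c\eta\kappa$. In both cases, for small $\kappa$,

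$$\mathbb E_z[e^\Delta Q']\le(1-c\kappa)Q.\tag{18}$$

**Step 6: fixed times.** Let $T_0$ be the entrance time to $\mathcal G$, and let $T_1<T_2<\dots$ be the ends of the successive cycles. Define

$$\mathcal V_j=\exp\big(\eta^2\kappa T_j+\eta\kappa(\hat x-x)_+\big)\,Q,\qquad\text{evaluated at time }T_j.$$

By (18), $\mathbb E\mathcal V_j\le(1-c\kappa)^j\,\mathbb E\mathcal V_0$. Since $x_0$ is bounded, Lemmas 2–4 show that $\mathcal V_0$ and $e^{\eta^2\kappa T_0}\max_{kh\le T_0}y_k^2$ are integrable.

The time $T$ lies either before $T_0$ or in one of the cycles. By (11) and (12),

$$e^{\eta^2\kappa T}\,\mathbb E[G^2]\le\mathbb E\Big[e^{\eta^2\kappa T_0}\max_{kh\le T_0}y_k^2\Big]+C\sum_{j\ge0}\mathbb E\mathcal V_j.$$

The right side is finite and does not depend on $T$. Restoring units turns $\kappa T$ into $\kappa s^2T/\gamma$. □
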